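# Limits of change-point inference by facilitating synapses

Claude

*Autonomous unpublished manuscript*

## Summary

Short-term facilitation has been proposed as the means by which a working memory circuit predicts its next target from earlier ones. The proposal matches a Bayesian observer to first order when the target distribution is expected to change on almost every trial. We determine how far it can be extended to slowly changing environments.

We consider von Mises targets whose center is redrawn with small probability $\epsilon$ per trial. The targets drive a fixed number of facilitation variables with $m$ timescales, and an arbitrary readout sees only their present, noisy state. An ideal observer has regret $\epsilon^{1+o(1)}$. We prove that (a) if the noise may be any fixed power of $\epsilon$, the best regret exponent of the synapses is exactly $1-1/(2^{m+1}-1)$, and (b) if the noise is comparable to sampling fluctuations, or if facilitation does not saturate, it is exactly $1-1/(2m+1)$.

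Thus no fixed number of timescales is Bayes optimal, and a single timescale is limited to exponent $2/3$. At high precision, saturation reduces the number of timescales needed for a given exponent to its logarithm. The same laws hold for the leading excess recall error over short delays.

**Keywords:** working memory; short-term facilitation; change-point inference; lower bounds; entropy

## Introduction

Responses in delayed-recall tasks are attracted to the preceding target. Kilpatrick [1] interpreted this bias as a prediction. In his model, an observer believes that the target distribution changes at rate $\epsilon$, and short-term facilitation (STF) stores the resulting predictive distribution in the landscape of a bump attractor. The correspondence is derived for $\epsilon\approx1$, where only the last target matters. That study suggests the principle could extend to longer timescales, and leaves open how synapses could be matched to the environment.

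Slow environments are harder, because an observer must average over long runs and still abandon the average soon after a change. Exponential averages approximate Bayesian predictions in some regimes [2,3]. Read out linearly, an average with time constant $\tau$ trades a variance $1/\tau$ against a lag error $\epsilon\tau$, which gives regret of order $\sqrt\epsilon$; see [4] for worst-case guarantees of this kind. Wilson, Nassar and Gold [5] combined several delta rules and computed the error of that mixture. Unrestricted learners pay only logarithmic factors per change [6,7]. Lu and Hazan [8] economize on such learners by restarting experts with doubly exponential lifespans. A synapse with fixed kinetics cannot restart, and we know of no earlier lower bound covering all readouts of such synapses.

What prevents a slow synapse from registering a change? We show that the obstacle is not only noise. A system that erases its state slowly can take in new information only slowly. Variables with time constant $\tau$ therefore reveal almost nothing about a change for order $\sqrt\tau$ trials, even when read exactly.

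Can this limit be reached? The STF rule of [1] has one nonlinearity, the saturation of facilitation. Dynamic synapses and input-gated recurrences are known to compute rich functionals of their input [9,10], although such gating does not improve the rate on a Gaussian linear prediction benchmark [11]. We show that here it does. With precise enough measurements, saturation lets a readout isolate the targets that follow a change, soon after the blind period ends.

## Results

We first define the prediction problem. We then give a lower bound for all networks and a construction with the same exponent. Finally, we find the exponent when saturation or precision is removed. All proofs are in Methods.

### Predicting targets from the state of facilitating synapses

Trials are labeled by age: $\theta_1$ is the latest target, and age $0$ is the upcoming trial. Given their centers $\psi_k$, the targets are independent with densities $s_{\psi_k}$, where

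$$s_\psi(\theta)\propto e^{a\cos(\theta-\psi)}$$

and $a>0$ is fixed. This is the one-cosine family of [1] at fixed concentration. Between trials the center is redrawn uniformly with probability $\epsilon$, and the process is stationary. We write $\psi=\psi_0$. The run length $r$ is the number of past trials since the last redraw, so $\mathrm P(r=k)=\epsilon(1-\epsilon)^k$.

Each trial lasts one time unit. The bump sits at the target for the first fraction $\alpha\in(0,1]$ of the trial, after which the network is silent. Neglecting the bump's drift in this way follows the treatment of past trials in the reduction in [1]. The facilitation rule there is $\tau\dot q=-q+\beta F\,(q_+-q)$. In terms of $v=q/(\beta q_+)$, our $N$ variables obey

$$\tau_i\dot v_i=-v_i+1_{\rm on}(t)\,F_i(\theta)\,(1-\beta_i v_i),\qquad i=1,\dots,N. \tag{1}$$

Here $\theta$ is the current target, and $F_i$ is any measurable tuning curve with values in $[0,1]$. We take $0\le\beta_i\le B$ for a fixed $B>0$. The case $\beta_i=0$ is facilitation without saturation. A network has **$m$ timescales** if its $\tau_i$ lie in $m$ intervals of the form $[T/3,T]$.

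After trial $1$, a readout observes

$$Y_i=v_i+\frac{\eta\,\xi_i}{\sqrt{1+\tau_i}},$$

where the $\xi_i$ are independent standard normals. Fixed $\eta$ makes this noise comparable to the sampling fluctuations of an average over $\tau_i$ trials. Some noise must be assumed, since the digits of one fast variable can otherwise record an entire binary history.

The readout is any measurable map from $Y$ to a predictive density $L$. It has no memory of its own. Its **regret** is

$$R=\mathrm E\,\mathrm{KL}(s_\psi\,\|\,L).$$

The network and the readout may both be tuned to $\epsilon$. For comparison, an observer who sees all past targets has optimal regret between $c\epsilon$ and $\epsilon(\log 1/\epsilon)^C$. Throughout, $m\ge1$ is fixed and $\epsilon$ is sufficiently small. Positive constants $c,C$ may depend on the fixed parameters.

### Slow synapses cannot register a recent change

Define

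$$\gamma_m=1-\frac1{2^{m+1}-1}.$$

**Theorem 1.** *Fix $K>0$. For every network with $m$ timescales, $N\le1/\epsilon$ variables and noise $\eta\ge\epsilon^K$, every readout has*

$$R\ \ge\ \frac{c\,\epsilon^{\gamma_m}}{\sqrt N\,\log(1/\epsilon)},$$

*where $c$ does not depend on $N$.*

To see where the exponent comes from, take consecutive time constants $\tau_j\ll\tau_{j+1}$. For about $\sqrt{\tau_{j+1}}$ trials after a change, only the faster variables are informative, and they remember about $\tau_j$ targets. This period contributes $\epsilon\sqrt{\tau_{j+1}}/\tau_j$ to the regret. Long runs contribute $1/\tau_m$. Balancing these terms, with $\tau_0=1$, gives $\gamma_m$.

### Saturation isolates the targets that follow a change

**Theorem 2.** *For every $\kappa>0$ there are $N$ and $K$, independent of $\epsilon$, with the following property. Some network with $N$ variables and exactly $m$ distinct time constants has, for every $\eta\le\epsilon^K$, a readout with*

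$$R\le\epsilon^{\gamma_m-\kappa}.$$

The construction treats the cumulative input, summed backward from the present, as a curve. Saturating synapses store the polynomial moments of this curve. A suitable polynomial is nearly zero on the part of the curve that precedes the last change, so it acts as a window on the current run. The window can be chosen after the data have been stored.

### Without saturation or precision, each timescale is worth less

Define

$$\gamma_m'=1-\frac1{2m+1}.$$

**Theorem 3.** *Consider networks with $m$ timescales and a fixed number of variables.*

*(a) If $\eta>0$ is fixed, every network and readout has $R\ge c\,\epsilon^{\gamma_m'}$.*

*(b) If all $\beta_i=0$ and $\eta\ge\epsilon^K$ for a fixed $K$, every network and readout has $R\ge c\,\epsilon^{\gamma_m'}/\log(1/\epsilon)$.*

*(c) For bounded $\eta$, some network with $8m$ variables and all $\beta_i=0$ has a readout with $R\le\epsilon^{\gamma_m'}(\log1/\epsilon)^C$.*

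Saturation and precision are therefore both needed to pass $\gamma'_m$.

| Timescales $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Fixed noise, or no saturation | 2/3 | 4/5 | 6/7 | 8/9 |
| Saturation and polynomially small noise | 2/3 | 6/7 | 14/15 | 30/31 |

*Table 1. Optimal regret exponents. The ideal observer has exponent 1.*

Reaching exponent $1-\delta$ takes about $1/(2\delta)$ timescales in the first row and about $\log_2(1/\delta)$ in the second.

### The same laws govern recall error

In [1], a prediction $L$ shapes the memory through $\mathrm d\theta=-\mathcal U'(\theta)\,\mathrm dt+\sigma\,\mathrm dW$, with $\mathcal U=-\frac{\sigma^2}2\log L$. Let $L$ be smooth and positive, and draw the target from $s$. The mean squared displacement after a short delay $t$ is

$$\sigma^2t+\frac{\sigma^4t^2}{4}\Big[\mathcal D(s\|L)-\int\frac{(s')^2}{s}\Big]+O(t^3),\qquad \mathcal D(s\|L)=\int s\,\Big[\Big(\log\frac sL\Big)'\Big]^2. \tag{2}$$

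Thus the score-matching loss $\mathcal D$ [12] measures the leading excess recall error caused by an imperfect prediction.

**Corollary.** *For readouts with smooth positive $L$, Theorems 1–3 hold with $\mathrm E\,\mathcal D(s_\psi\|L)$ in place of $R$.*

## Discussion

With a fixed number of variables and at least polynomially small noise, the single-timescale rule of [1] can improve on the $\sqrt\epsilon$ regret of a linear average, but not beyond exponent $2/3$. Further timescales help by the amounts in Table 1.

### Experimental predictions

At fixed noise, Eq. (7) below constrains recovery after an unsignaled change. A circuit with one time constant $\tau\ge1$ has regret at run length $r\geq1$ of at least

$$c\min\{1,\max(\tau/r^2,\,1/\tau)\}.$$

A subject whose steady-state regret is small must therefore either recover slowly or use more than one passive timescale. Comparing steady-state accuracy with recovery time tests this mechanism without a model of the readout.

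### Mechanisms outside the bounds

Our synapses are driven by the targets alone. We do not cover feedback from the readout, interactions among synapses, or a number of variables growing as a large power of $1/\epsilon$. Learning rates that respond to prediction errors [13] are also excluded, as is the metaplasticity discussed in [1]. The bounds quantify what such mechanisms stand to gain.

The network in Theorem 2 needs heterogeneous tuning curves and extreme precision. Its role is to show that the exponent in Theorem 1 cannot be improved. Theorem 3(a,c) describes the biologically more plausible regime.

### Conclusions

In this model, a fixed set of facilitation timescales always pays a polynomial penalty relative to Bayesian change-point inference. We have found the exponent of that penalty in both noise regimes. Logarithmic factors, and the factor $\epsilon^{-\kappa}$ in Theorem 2, remain undetermined.

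## Online Methods

### Notation

Put $\ell=\log(1/\epsilon)$, $z_k=e^{i\psi_k}$ and $z=z_0$. The numbers $A_j=\int s_0(\theta)\cos j\theta\,\mathrm d\theta$ are ratios of modified Bessel functions and lie in $(0,1]$. They satisfy

$$\mathrm E[e^{ij\theta_k}\mid\psi_k]=A_jz_k^j,\qquad \mathrm{KL}(s_\psi\|s_{\psi+h})=aA_1(1-\cos h).$$

With $\Lambda=\lceil e^{2a}\rceil$, we have $s_\psi\le\Lambda s_\varphi$ for all $\psi,\varphi$. Total variation, $\mathrm{TV}$, takes values in $[0,1]$.

Over one trial, Eq. (1) acts by an affine map $\Phi_\theta$ that preserves $[0,1]^N$. Its linear part is diagonal, with entries

$$\exp[-(1+\alpha\beta_iF_i(\theta))/\tau_i].$$

### Reducing the lower bounds to two environments

Let $\mathsf P_{r,\psi}$ be the law of $Y$ given the run length and the center.

**Lemma 1.** *Let $0<h\le1$. If $\mathrm{TV}(\mathsf P_{r,\psi},\mathsf P_{r,\psi+h})\le\frac12$ for all $\psi$, then the regret conditional on $r$ is at least $ch^2$.*

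*Proof.* This is Le Cam's argument. Set $\hat z=A_1^{-1}\int L(\theta)e^{i\theta}\mathrm d\theta$. Pinsker's inequality gives

$$\mathrm{KL}(s_\psi\|L)\ge\tfrac12\|s_\psi-L\|_1^2\ge\tfrac12A_1^2|z-\hat z|^2.$$

For every $Y$ we have $|z-\hat z|^2+|ze^{ih}-\hat z|^2\ge\frac12|1-e^{ih}|^2$. Integrate this against the minimum of the two laws, which has mass at least $\frac12$, and average over $\psi$. ∎

Now suppose that each variable is either *fast*, with $\tau_i\le u$, or *slow*, with $\tau_i\ge T>u$. Assume $1\le u\le1/\epsilon$. For the slow block, define:

- $\nu_\varphi$, its law at the end of a trial whose center is $\varphi$;
- $\bar\nu$, the average of $\nu_\varphi$ over uniform $\varphi$;
- $P_\psi$, its transition kernel for one target drawn from $s_\psi$.

Immediately before the current run, the slow block has law $\bar\nu$, independently of $\psi$.

Assume $N\le1/\epsilon$ and $\eta\ge\epsilon^K$, and let $n_0=\lceil(K+3)u\ell\rceil$. Recompute the fast variables from zero using only the last $n_0$ targets. This moves each of them by at most $\epsilon^{K+3}$, and so changes the law of $Y$ by at most $\epsilon^2$ in total variation.

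If $r\ge n_0$, the modified $Y$ is generated from $\theta_1,\dots,\theta_{n_0}$, the slow state just before those trials, and the noise. These are independent given $r$ and $\psi$. Pinsker's inequality for the targets yields

$$\mathrm{TV}(\mathsf P_{r,\psi},\mathsf P_{r,\psi+h})\le2\epsilon^2+h\sqrt{an_0}+\mathrm{TV}\big(\bar\nu P_\psi^{\,r-n_0},\bar\nu P_{\psi+h}^{\,r-n_0}\big). \tag{3}$$

If $r<n_0$, only $r$ targets depend on $\psi$, and Eq. (3) holds without its last term.

### Information held by slow variables

Put $\chi=(1+B)N/T$. The next lemma adapts the classical inequality between Furstenberg entropy and Lyapunov exponents [14] to a switching environment.

**Lemma 2.** *Start the slow block from $\nu_\varphi$, apply $n\le1/\epsilon$ independent targets from $s_\varphi$, and call the result $v'$. Let $I_\varphi$ be the mutual information between these targets and $v'$. Then $\mathrm E_\varphi I_\varphi\le4n\chi$ for uniform $\varphi$.*

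*Proof.* Divide the stationary target sequence into blocks of $n$ trials. Before each block, add independent Gaussian noise $\delta\xi$ to the slow state. Let $w$ and $w'=\Phi(w+\delta\xi)$ be the perturbed states before and after the latest block, where $\Phi$ is the map of those $n$ trials. Let $\Psi=(\psi_1,\dots,\psi_{n+1})$.

All the differential entropies below, written $\mathrm{ent}$, are finite. This is because the states have finite variance and a nondegenerate Gaussian component.

Given $\psi_{n+1}$, the vector $w+\delta\xi$ is independent of $(\Psi,\theta_{1:n})$. Hence

$$\begin{aligned}I(\theta_{1:n};w'\mid\Psi)&=\mathrm{ent}(w'\mid\Psi)-\mathrm{ent}(w+\delta\xi\mid\psi_{n+1})-\mathrm E\log\det\Phi\\&\le\mathrm{ent}(w'\mid\psi_1)-\mathrm{ent}(w\mid\psi_{n+1})+n\chi .\end{aligned}$$

By stationarity, the two entropies in the last line are equal.

All the centers in $\Psi$ coincide with probability $(1-\epsilon)^n\ge\frac14$. Conditional on that event, the average information is therefore at most $4n\chi$. As $\delta\to0$, the perturbed state converges to the true one. Lower semicontinuity of mutual information and Fatou's lemma finish the proof. ∎

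**Lemma 3.** *For all $\psi$ and $n$,*

$$\mathrm{TV}(\bar\nu P_\psi^n,\bar\nu)\le n\big(\Lambda\sqrt{2\chi}+\epsilon\big). \tag{4}$$

*If all $\beta_i=0$ and $n\le1/\epsilon$, then also*

$$\mathrm{TV}(\bar\nu P_\psi^n,\bar\nu P_{\psi+h}^n)\le a\,h\,n\sqrt{8\Lambda\chi}\qquad(h>0). \tag{5}$$

*Proof of Eq. (4).* Lemma 2 with $n=1$ and Pinsker's inequality give

$$\mathrm E_\varphi\int s_\varphi(\theta)\,\mathrm{TV}(\Phi_\theta\nu_\varphi,\nu_\varphi P_\varphi)\,\mathrm d\theta\le\sqrt{2\chi}.$$

Stationarity gives $\nu_\varphi=((1-\epsilon)\nu_\varphi+\epsilon\bar\nu)P_\varphi$, so $\mathrm{TV}(\nu_\varphi P_\varphi,\nu_\varphi)\le\epsilon$. Using $s_\psi\le\Lambda s_\varphi$ and convexity, we obtain

$$\mathrm{TV}(\bar\nu P_\psi,\bar\nu)\le\Lambda\sqrt{2\chi}+\epsilon.$$

Markov kernels contract total variation, so the triangle inequality gives Eq. (4).

*Proof of Eq. (5).* Fix $\varphi$ and start from $\nu_\varphi$. Without saturation,

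$$v'=X+\sum_{k\le n}b_k(\theta_k),$$

where $X$ is the decayed initial state and the functions $b_k$ are deterministic. For independent targets from $s_\psi$ and $E\subset\{1,\dots,n\}$, define

$$f(E)=I\Big(\theta_E;\ X+\sum_{k\in E}b_k(\theta_k)\Big).$$

The chain rule and data processing show that $f(E\cup E')\le f(E)+f(E')$ for disjoint sets, as in the Kaimanovich–Vershik inequality [15]. Color the indices independently and uniformly with $\Lambda$ colors. Then

$$f(\{1,\dots,n\})\le\Lambda\,\mathrm Ef(E),$$

where $E$ contains each index independently with probability $1/\Lambda$.

Next, write $s_\varphi=\Lambda^{-1}s_\psi+(1-\Lambda^{-1})s_*$, where $s_*$ is a density. Targets from $s_\varphi$ can be generated by drawing from $s_\psi$ on $E$ and from $s_*$ elsewhere. For these targets,

$$I_\varphi=I(E,\theta_{1:n};v')\ge I(\theta_E;v'\mid E,\theta_{E^c})=\mathrm Ef(E).$$

Thus targets from any $s_\psi$ satisfy $I(\theta_{1:n};v')\le\Lambda I_\varphi$.

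We convert this into a bound on sensitivity to $\psi$, as in [16]. The score $Z=\sum_k a\sin(\theta_k-\psi)$ satisfies $\log\mathrm Ee^{\lambda Z}\le\lambda^2na^2/2$ by Hoeffding's lemma. The variational formula for relative entropy then gives

$$|\mathrm E[Z\mid v']|\le a\sqrt{2n\,\mathrm{KL}(\mathrm P_{\theta\mid v'}\|\mathrm P_\theta)}.$$

For every measurable set $\mathcal S$, it follows that

$$|\partial_\psi\mathrm P(v'\in\mathcal S)|=|\mathrm E[Z1_{\mathcal S}(v')]|\le a\sqrt{2n\Lambda I_\varphi}.$$

Integrate over $[\psi,\psi+h]$, average over $\varphi$, and apply Lemma 2. ∎

### Proof of Theorem 1

Set

$$D=\epsilon^{-1/(2^{m+1}-1)},\qquad u_j=D^{2^{j+1}-2},\qquad r_j=Du_j. \tag{6}$$

Then $u_0=1$, $u_{j+1}=r_j^2$, $r_m=1/\epsilon$ and $\epsilon D=\epsilon^{\gamma_m}$.

Consider the $m+1$ intervals $(u_j,u_{j+1}]$ for $0\le j\le m$. One of them contains none of the upper endpoints of the network's $m$ timescale intervals. For this $j$, every variable is fast or slow with $u=u_j$ and $T=r_j^2/3$.

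Choose $c_0$ small and suppose $r\le c_0r_j/\sqrt N$. By Eq. (4), the last term of Eq. (3) is at most $\frac14$. Lemma 1 with $h=c/\sqrt{u_j\ell}$ gives conditional regret at least $c/(u_j\ell)$.

These run lengths have total probability at least $c\epsilon r_j/\sqrt N$. Therefore $R\ge c\epsilon D/(\sqrt N\ell)$. ∎

### Lower bounds in Theorem 3

Now set $D=\epsilon^{-1/(2m+1)}$, $u_j=D^{2j}$ and $r_j=Du_j$. As before, there is a $j\le m$ for which every variable is fast or slow, with $u=u_j$ and $T=u_{j+1}/3$. For $r\le r_j$ we have $r/\sqrt T\le\sqrt{3u_j}$. These run lengths have probability at least $c\epsilon r_j$, because $r_j\le1/\epsilon$.

**Part (a).** Couple the environments $\psi$ and $\psi+h$ so that older targets agree, and each of the last $r$ targets differs with probability at most $Ch$.

A shared target contracts the difference in $v_i$ by a factor of at most $e^{-1/\tau_i}$. Since $|\tau_i\dot v_i|\le1+B$ and $v_i\in[0,1]$, a differing target adds at most $C(1-e^{-1/\tau_i})$. The expected final difference is therefore at most $Ch\min(1,r/\tau_i)$. Comparing the Gaussian observations gives

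$$\mathrm{TV}(\mathsf P_{r,\psi},\mathsf P_{r,\psi+h})\le\frac{Ch}\eta\sum_i\min(1,r/\tau_i)\sqrt{1+\tau_i}. \tag{7}$$

For $r\le r_j$ this is at most $Ch\sqrt{u_j}$. Lemma 1 gives $R\ge c\epsilon r_j/u_j=c\epsilon^{\gamma'_m}$.

**Part (b).** For $r\le r_j$, Eqs. (3) and (5) bound the total variation by $2\epsilon^2+Ch\sqrt{u_j\ell}$. Lemma 1 gives $R\ge c\epsilon^{\gamma'_m}/\ell$. ∎

### Reducing the upper bounds to pairs of histories

From here on, $x\lesssim y$ and $x=\tilde O(y)$ mean $|x|\le C\ell^Cy$.

An *outcome* consists of the centers, the targets and the observation noise. Given $Y$, draw a second outcome independently from the conditional law, and mark its quantities with tildes. Then

$$\mathrm E|z-\mathrm E[z\mid Y]|^2=\tfrac12\mathrm E|z-\tilde z|^2.$$

Let $e^{i\hat\psi}$ be a nearest point of the unit circle to $\mathrm E[z\mid Y]$, and use the readout $L=s_{\hat\psi}$. The projection at most doubles the error, so

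$$R\le a\,\mathrm E|z-\tilde z|^2.$$

Say that an event $G$ *resolves $z$ to within $\delta$* if any two outcomes in $G$ with the same $Y$ satisfy $|z-\tilde z|\le\delta$. Both outcomes have the law of the model, so in that case

$$\mathrm P(|z-\tilde z|>\delta)\le2\mathrm P(G^c). \tag{8}$$

Let $M=2^{m+1}$. Define the backward sums

$$S_j(x)=A_j^{-1}\int_0^xe^{ij\theta_{\lceil y\rceil}}\,\mathrm dy,\qquad 0\le j\le M,$$

so that $S_0(x)=x$. Let $G_0$ be the event that all $|\xi_i|\le\ell$ and

$$\Big|S_j(x)-\int_0^xz_{\lceil y\rceil}^j\,\mathrm dy\Big|\le\ell\sqrt{1+x}\qquad(j\le M,\ x\le\epsilon^{-2}). \tag{9}$$

Hoeffding's inequality, conditional on the centers, and a union bound give $\mathrm P(G_0^c)\le\epsilon^2$.

**The ideal observer.** If all past targets are visible, then $G_0\cap\{r\ge n\}$ resolves $z$ to within $\tilde O(n^{-1/2})$ for $1\le n\le1/\epsilon$. It fails with probability $O(\epsilon n)$. Integrating Eq. (8) gives $R\lesssim\epsilon$. Lemma 1 at $r=0$ gives $R\ge c\epsilon$.

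### Moments stored by saturating synapses

The quantity $1-\beta v$ solves a linear equation, whose solution is

$$1-\beta v=\int\exp\Big(-\frac{\alpha\beta}\tau S^F(x)\Big)\,\mu(\mathrm dx),\qquad S^F(x)=\int_0^xF(\theta_{\lceil y\rceil})\,\mathrm dy. \tag{10}$$

Here $\mu$ is the law of $\lfloor t\rfloor+(t-\lfloor t\rfloor-1+\alpha)_+/\alpha$, where $t$ is exponential with mean $\tau$. In particular,

$$\mu([k,k+1))=(1-e^{-1/\tau})e^{-k/\tau}.$$

Representations of this type appear in [10].

**Lemma 4.** *Fix a degree $P$, and let $1\le\tau\le1/\epsilon$. There are $(P+1)^{2M+1}$ variables with time constant $\tau$ and a number $K=K(P)$ such that the following holds for $\eta\le\epsilon^K$. Let $\Pi$ be any polynomial of degree at most $P$, with coefficients $O(1)$, in the real and imaginary parts of $S_0,\dots,S_M$. For two outcomes in $G_0$ with the same $Y$, the values of $\int\Pi\,\mathrm d\mu$ differ by $O(\epsilon^2)$.*

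*Proof.* Put $d=2M+1$. Let $g_1,\dots,g_d$ be the functions $1$, $(1+\cos j\theta)/2$ and $(1+\sin j\theta)/2$, for $1\le j\le M$. For each $\mathbf n\in\{0,\dots,P\}^d$, use one variable with

$$F=\frac{\mathbf n\cdot g}{Pd},\qquad\beta=\epsilon^{P+2}.$$

Put $\delta=\alpha\beta/(Pd)$ and $w_i(x)=\exp(-\delta S^{g_i}(x)/\tau)$. By Eq. (10), this variable stores $\int\prod_iw_i^{n_i}\mathrm d\mu$. For the two outcomes, these integrals differ by at most $2\beta\eta\ell$.

For $|\mathbf n|\le P$, the binomial theorem now shows that the integrals

$$\int\prod_i\Big(\frac{1-w_i}\delta\Big)^{n_i}\mathrm d\mu$$

differ by $O(\delta^{-P}\beta\eta\ell)$. This is $O(\beta)$ when $K=(P+1)(P+2)$.

Each factor satisfies

$$0\le\frac{1-w_i}{\delta}\le\frac{S^{g_i}}\tau\le\frac x\tau,\qquad \frac{S^{g_i}}\tau-\frac{1-w_i}{\delta}\le\delta\Big(\frac x\tau\Big)^2.$$

The moments of $x/\tau$ under $\mu$ are bounded. Hence the moments of $(S^{g_i}/\tau)_i$ of degree at most $P$ agree to within $O(\beta)$. Each $S_j$ is a fixed linear combination of the $S^{g_i}$, so the integrals of $\Pi$ agree to within $O(\tau^P\beta)=O(\epsilon^2)$. ∎

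### Proof of Theorem 2

We may assume $\kappa\le2^{-m-1}$. Put $p=\lceil2/\kappa\rceil$ and $P=2p+2$. With $D$ and $u_j$ as in Eq. (6), use the variables of Lemma 4 at each of the time constants $u_1,\dots,u_m$.

**Lemma 5.** *Let $\tau$ be one of these time constants, and let $\sqrt\tau\,\epsilon^{-\kappa}\le n\le\tau$. There is an event $G$ with $\mathrm P(G^c)\lesssim\epsilon n$ that resolves $z$ to within $\tilde O(n^{-1/2})$.*

*Proof.* Let $H=\lceil\tau\ell^2\rceil$ and $\hat r=\min(r,H)$. Let $J$ be the number of redraws between ages $0$ and $H$. Let $\zeta_1,\dots,\zeta_J$ be the centers of the corresponding earlier runs, as points of the unit circle. As in Prony's method, form the annihilating polynomial

$$Q(w)=\prod_{i=1}^J(w-\zeta_i)=\sum_jQ_jw^j,$$

with $Q=1$ if $J=0$. Put $A=\hat r\,Q(z)$ and

$$G=G_0\cap\{J\le M\}\cap\{|A|\ge n\}.$$

*Probability of $G$.* Since $\epsilon\tau\le1/D$, we have

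$$\mathrm P(J>M)\le(\epsilon H)^{M+1}\lesssim\epsilon.$$

If $J=0$, then $A=H\ge n$. Otherwise, given $r$, $J$ and $z$, the variables $|z-\zeta_i|/2$ are independent. Each stochastically dominates a uniform variable on $[0,1]$.

A product of $J$ uniform variables is below $y<1$ with probability $y\sum_{i<J}\log^i(1/y)/i!$. Consequently

$$\mathrm P(|A|<n,\ J\le M)\lesssim\epsilon+\sum_{k=1}^{H}\epsilon\,\frac nk\lesssim\epsilon n.$$

*A window on the current run.* Take two outcomes in $G$ with the same $Y$, labeled so that the first has the smaller $\hat r$. Use $Q$, $A$ and $z$ from the first outcome to define

$$X=\sum_jQ_jS_j,\qquad\Pi=|1-X/A|^{2p}\,|S_1-zS_0|^2.$$

The polynomial $\Pi$ has degree at most $P$ and bounded coefficients, so Lemma 4 applies to it. Put $n_*=\min(\hat r,\tau)$. Since $|Q(z)|\le2^M$, we have $n_*\ge2^{-M}n$.

On the first outcome, $Q$ vanishes at every earlier center in the window. Eq. (9) therefore gives

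$$X(x)=Q(z)\min(x,\hat r)+\tilde O(\sqrt\tau),\qquad x\le H.$$

We bound $\Pi$ on three ranges.

- On $[0,\hat r]$, we have $|1-X/A|\le2$ and $|S_1-zx|^2\lesssim1+x$. This range contributes $\tilde O(n_*^2/\tau)$ to the integral.
- On $[\hat r,H]$, we have $|1-X/A|\lesssim\epsilon^\kappa$. Thus $\Pi\lesssim\epsilon^4\tau^2\le1/\tau$.
- Beyond $H$, we have $\Pi\le C(1+x)^P$. The exponential tail of $\mu$ makes this contribution smaller than any power of $\epsilon$.

By Lemma 4, the same polynomial evaluated on the second outcome satisfies

$$\int\tilde\Pi\,\mathrm d\mu\lesssim n_*^2/\tau. \tag{11}$$

*Testing the second outcome.* Its center equals $\tilde z$ at all ages up to $\hat r$. For $x\le n_*$, Eq. (9) gives

$$1-\tilde X(x)/A=1-\omega x+\tilde O(\epsilon^\kappa),\qquad\omega=Q(\tilde z)/A.$$

If $x>0$ and $|1-\omega x|<0.1$, then $0.9<|\omega|x<1.1$. Such points cannot occur in both $[0.5n_*,0.6n_*]$ and $[0.9n_*,n_*]$. On one of these intervals, therefore, $|1-\tilde X/A|\ge1/20$.

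That interval has $\mu$-mass at least $cn_*/\tau$. On it,

$$|\tilde S_1(x)-zx|\ge\tfrac12n_*|\tilde z-z|-\tilde O(\sqrt{n_*}).$$

Comparing with Eq. (11) gives $|\tilde z-z|\lesssim n_*^{-1/2}\lesssim n^{-1/2}$. ∎

To finish the proof of Theorem 2, let $1\le n\le u_m$ and choose $j\ge1$ with $u_{j-1}\le n\le u_j$. Since $\sqrt{u_j}=Du_{j-1}$, the number

$$n'=\max(n,\sqrt{u_j}\,\epsilon^{-\kappa})$$

satisfies $n'\le D\epsilon^{-\kappa}n$ and $n'\le u_j$. Apply Lemma 5 with $\tau=u_j$ and $n'$. By Eq. (8),

$$\mathrm P\big(|z-\tilde z|^2>C\ell^C/n\big)\lesssim\epsilon^{1-\kappa}Dn.$$

Integrating this tail bound yields

$$R\lesssim\frac1{u_m}+\epsilon^{1-\kappa}D\int_{1/u_m}^1\frac{\mathrm dy}y\lesssim\epsilon^{\gamma_m-\kappa},$$

because $1/u_m=\epsilon D=\epsilon^{\gamma_m}$. Running the argument with $\kappa/2$ absorbs the logarithms. ∎

### Construction in Theorem 3

Let $D=\epsilon^{-1/(2m+1)}$ and $u_j=D^{2j}$. For each $T\in\{u_1,\dots,u_m\}$, use eight variables with $\beta=0$:

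- the tunings $(1+\cos\theta)/2$ and $(1+\sin\theta)/2$, at each of the time constants $T$, $T/2$ and $T/3$;
- the tunings $(1+\cos2\theta)/2$ and $(1+\sin2\theta)/2$, at time constant $T/2$.

Each variable is a known multiple, bounded away from zero, of the exponential average $\sum_k(1-\lambda)\lambda^{k-1}F(\theta_k)$ with $\lambda=e^{-1/\tau}$.

Let $H=\lceil T\ell^2\rceil$ and $1\le n\le T$. Let $G$ be the event that $G_0$ holds and one of the following occurs:

- there is no redraw between ages $0$ and $H$;
- there is exactly one, and the earlier center $\zeta$ satisfies $r|\zeta-z|\ge n$.

As in Lemma 5, $\mathrm P(G^c)\lesssim\epsilon n+(\epsilon T)^2$.

Put $\Delta=\zeta-z$ and $y=e^{-r/T}$, with $y=\Delta=0$ if there is no redraw. On $G$, summation by parts and Eq. (9) show that $Y$ determines the following four numbers to within $\tilde O(T^{-1/2})$:

$$V_i=z+y^i\Delta\quad(i=1,2,3),\qquad V_*=z^2+y^2\Delta(2z+\Delta).$$

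With $d=V_1-V_2=y(1-y)\Delta$, direct expansion gives

$$V_2-V_3=yd,\qquad z=V_1-\frac d{1-y},\qquad 2zd=V_1^2-V_*. \tag{12}$$

Take two outcomes in $G$ with the same $Y$.

- If $y,\tilde y\le\frac12$, the first identity gives $(y-\tilde y)d=\tilde O(T^{-1/2})$. The second then gives $|z-\tilde z|\lesssim T^{-1/2}$. This case is Aitken extrapolation.
- Otherwise, say $y>\frac12$. Then $1-y\ge r/(2T)$, so $|d|\ge n/(4T)$. The third identity gives $|z-\tilde z|\lesssim T^{-1/2}/|d|\lesssim\sqrt T/n$.

Since $n\le T$, the event $G$ resolves $z$ to within $\tilde O(\sqrt T/n)$ in both cases.

For $u_j^{-1/2}\le\delta\le u_{j-1}^{-1/2}$, take $T=u_j$ and $n=\sqrt{u_j}/\delta$. Eq. (8) becomes

$$\mathrm P(|z-\tilde z|>C\ell^C\delta)\lesssim\epsilon\sqrt{u_j}/\delta+\epsilon^2u_j^2.$$

Integrating against $\delta\,\mathrm d\delta$ gives

$$R\lesssim\frac1{u_m}+\sum_{j=1}^m\Big(\epsilon\sqrt{\frac{u_j}{u_{j-1}}}+\frac{\epsilon^2u_j^2}{u_{j-1}}\Big)\lesssim\epsilon D=\epsilon^{\gamma_m'},$$

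where we used $\epsilon u_j\le1/D$. This proves Theorem 3(c). ∎

### Recall error

Let $b=\frac{\sigma^2}2(\log L)'$. Apply the generator of the diffusion twice to $(\theta-\theta(0))^2$. This gives the mean squared displacement

$$\sigma^2t+t^2(b^2+\sigma^2b')+O(t^3).$$

Averaging over $s$ and integrating by parts gives Eq. (2).

For the Corollary, put $g=\log(s_\psi/L)$. Both densities integrate to one, so $g$ vanishes somewhere. Since $s_\psi$ is bounded below,

$$\sup|g|\le\int|g'|\le C\sqrt{\mathcal D(s_\psi\|L)}.$$

Moreover,

$$\|s_\psi-L\|_1=2\int s_\psi(1-e^{-g})_+\le2\sup|g|.$$

Hence $\mathcal D(s_\psi\|L)\ge c\|s_\psi-L\|_1^2$, which is the only property of the loss used in Lemma 1.

Both constructions output $L=s_{\hat\psi}$, and for this choice $\mathcal D(s_\psi\|L)\le a^2|z-e^{i\hat\psi}|^2$. The upper bounds therefore carry over as well. ∎

## References

1. Kilpatrick ZP (2017). Synaptic mechanisms of interference in working memory. arXiv:1706.05395.
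2. Yu AJ, Cohen JD (2008). Sequential effects: superstition or rational behavior? *NIPS* 21.
3. Ryali CK, Reddy G, Yu AJ (2018). Demystifying excessively volatile human learning: a Bayesian persistent prior and a neural approximation. *NeurIPS* 31.
4. Mattern C (2015). On probability estimation by exponential smoothing. arXiv:1501.01202.
5. Wilson RC, Nassar MR, Gold JI (2013). A mixture of delta-rules approximation to Bayesian inference in change-point problems. *PLoS Comput Biol* 9:e1003150.
6. Willems FMJ (1996). Coding for a binary independent piecewise-identically-distributed source. *IEEE Trans Inf Theory* 42:2210–2217.
7. Gafni T, Iyengar G, Zeevi A (2026). The cost of learning under multiple change points. arXiv:2602.11406.
8. Lu Z, Hazan E (2022). On the computational efficiency of adaptive and dynamic regret minimization. arXiv:2207.00646.
9. Maass W, Sontag ED (2000). Neural systems as nonlinear filters. *Neural Comput* 12:1743–1772.
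10. Muca Cirone N, Orvieto A, Walker B, Salvi C, Lyons T (2024). Theoretical foundations of deep selective state-space models. *NeurIPS* 37.
11. Song Y (2026). The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.
12. Hyvärinen A (2005). Estimation of non-normalized statistical models by score matching. *J Mach Learn Res* 6:695–709.
13. Nassar MR, Wilson RC, Heasly B, Gold JI (2010). An approximately Bayesian delta-rule model explains the dynamics of belief updating in a changing environment. *J Neurosci* 30:12366–12378.
14. Ledrappier F (1983). Une relation entre entropie, dimension et exposant pour certaines marches aléatoires. *C R Acad Sci Paris Sér I* 296:369–372.
15. Kaimanovich VA, Vershik AM (1983). Random walks on discrete groups: boundary and entropy. *Ann Probab* 11:457–490.
16. Barnes LP, Özgür A (2021). Fisher information and mutual information constraints. *IEEE International Symposium on Information Theory*.
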